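# How Many Questions Does It Take to Hear the Shape of a Decision Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian expected-utility maximizer faces $n$ states and has $t\ge2$ undominated actions. Whitmeyer (2024) shows that finitely many comparisons of experiments, tailored to her utility function, identify it up to an action-independent payoff. We show that no tailoring is needed. There is one sequence of experiments, depending only on the states and the prior, such that the values of its first $O(t\min\{n^{n+1},n^2t\})$ terms identify her problem among all decision problems on those states. For fixed $n$, this order is optimal. We also find the exact size of the smallest tailored collection, which is at most $t$. Deterministic sequential questioning takes $\Theta(nt)$ questions in the worst case. With randomization and any upper bound on $t$, just $t+1$ questions suffice with high probability, and this count is optimal. All answers are exact. The untailored constructions use countably many signals, and finitely many would not do.

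***Keywords:*** Value of Information, Identification, Query Complexity

***JEL Classifications:*** D81; D83

## 1 Motivation

Can an observer learn an agent's decision problem by asking her what information is worth? Whitmeyer (2024, Theorem 3.7) proves that, for each problem with finitely many undominated actions, some finite collection of rankings and utility differences identifies it. That collection is built from the regions of beliefs on which the actions are optimal. It therefore lets an observer confirm a correct guess, but it does not tell one who has no guess what to ask.

Our main result, Theorem 3.4, reverses the quantifiers: one sequence of comparisons works for every such problem. The observer need not know the number of actions or a bound on payoffs. Finitely many answers exclude every other decision problem, including those with infinitely many actions.

We also count the questions. With $n\ge 2$ states and $t\ge2$ undominated actions, the results are as follows. Here $d$, which lies between $1$ and $t-1$, is a dimension attached to the problem in Section 4, and $\delta\in(0,1)$ is chosen by the observer. The first row holds problem by problem. The other lower bounds are for the worst case.

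| How questions are chosen | Sufficient | Necessary |
|---|---|---|
| Tailored to the problem | $d+1$, only one cardinal | $d+1$ |
| Fixed in advance | $8t\min\{n^{n+1},n^2t\}+2$ | $n(t-1)$ |
| Sequentially, deterministically | $(2n+1)t$ | $n(t-1)$ |
| Sequentially, at random | $t+1$, with probability at least $1-\delta(t-1)$ | $t+1$ |

In the worst case, then, a randomizing observer needs with high probability only one more question than an observer who already knows the answer.

These are identification results. Answers are exact real numbers, and we claim no robustness to noise. We do not determine the best dependence on $n$ for a fixed list.

## 2 The Questions at Hand

A decision-maker (DM) has states $\Theta=\{1,\dots,n\}$, a bounded utility $u\colon A\times\Theta\to\mathbb R$, and a full-support prior $\mu$ in the belief simplex $\Delta$. We take $\mu$ as known until Section 6. Her value function
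$$V(x)=\sup_{a\in A}\mathbb E_xu(a,\theta)$$
is continuous and convex. Interiors, balls and hyperplanes are taken in the affine hull of $\Delta$.

We say that $V$ *has $t$ actions* if $V=\max\{\ell_1,\dots,\ell_t\}$, where each affine function $\ell_i$ is the unique maximum somewhere. The *cells* $C_i=\{V=\ell_i\}$ are full-dimensional polytopes and form the *subdivision* $C$. Two cells are *adjacent* if their intersection has dimension $n-2$, and that intersection is a *wall*. The adjacency graph is connected.

Write $U\equiv V$ if $U-V$ is affine. For functions with finitely many actions, this says that the payoffs of undominated actions agree up to relabeling and an action-independent payoff.

An experiment is represented by its distribution of posteriors, a probability measure on $\Delta$ with mean $\mu$. A *question* is a pair $(F,G)$ of experiments. Its *answer* is the utility difference $\mathbb E_FV-\mathbb E_GV$. A *ranking* reports only that this number is positive (a strict preference) or zero (an indifference).

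**Definition 2.1.** A collection of rankings and utility differences *identifies* $V$ if $V$ satisfies it and every continuous convex $U$ that satisfies it has $U\equiv V$.

Our lower bounds use only rivals $U$ with finitely many actions. All results therefore also hold when rivals are restricted in that way, as they are in Whitmeyer (2024).

A *procedure* chooses each question as a function of the earlier answers, and is defined for all real answers. A *randomized* procedure also uses a random seed whose law does not depend on $V$. Randomized procedures are assumed universally measurable.

> **Finding the decision problem:** can questions chosen without knowledge of $V$ identify it? How many are needed, and how many would knowledge of $V$ save?

### 2.1 Recasting the Questions

A *test* is a functional $f\mapsto\int f\,d\sigma$ that vanishes on affine functions, where $\sigma$ is a finite signed measure on $\Delta$. Every question defines a test. Let $e_1,\dots,e_n$ be the vertices of $\Delta$.

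**Lemma 2.2.** *Every test is a positive multiple of the test defined by some question. If $\sigma$ has finite (countable) support, so do the two experiments.*

*Proof.* The positive and negative parts of $\sigma$ have the same vector moment $b=\int x\,d\sigma^\pm\in\mathbb R^n_+$. Choose $c>0$ with $cb\le\mu$. To each of $c\sigma^+$ and $c\sigma^-$, add mass $\mu(\theta)-cb(\theta)$ at $e_\theta$ for every $\theta$. The results are probability measures with mean $\mu$ and difference $c\sigma$. ∎

We may thus speak of asking a test. Define
$$\bar f(x)=f(x)-\sum_\theta x(\theta)f(e_\theta),\qquad I(f)=-\bar f(\mu).$$
Each $f\mapsto\bar f(x)$ is a test, and $U\equiv V$ exactly when $\bar U=\bar V$. The number $I(V)$ is the value of full information. It is positive unless $V$ is affine, because the convex function $\bar V\le0$ can vanish at an interior point only if it is identically zero.

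## 3 Answering with a Fixed List

If $U$ is a rival to $V$, then $U-V$ is convex on each cell of $V$. We sample this difference along a dense sequence of beliefs. The sequence is arranged so that convexity bounds all but a few samples from below in terms of earlier ones. A few weighted sums then force every sample to vanish.

**Definition 3.1.** Let $x_1,x_2,\dots$ be distinct points of $\Delta$, and let $D\subseteq\Delta$ be convex. A term $x_j\in D$ is *anchored in $D$* if there are earlier terms $y_0,y_1,\dots,y_r\in D$ such that $y_0$ is a convex combination of $y_1,\dots,y_r$ with strictly positive weights, and $x_j$ lies in the affine hull of $y_1,\dots,y_r$.

In that case write $y_0=\sum\lambda_iy_i$ and $x_j=\sum\gamma_iy_i$, with $\lambda_i>0$ and $\sum\lambda_i=\sum\gamma_i=1$. For all small $\alpha>0$,
$$y_0=\alpha x_j+\sum_{i=1}^r(\lambda_i-\alpha\gamma_i)y_i$$
is a convex combination. There are finitely many configurations of earlier terms, so one $\alpha_j\in(0,1]$ works for all of them. Put $M_j=2/\alpha_j$. If $x_j$ is anchored in $D$ and $f$ is convex on $D$, Jensen's inequality gives
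$$f(x_j)\ge-M_j\max_{i<j}|f(x_i)|.\tag{1}$$
The constant $M_j$ depends only on $x_1,\dots,x_j$, and not on $D$ or $f$.

**Lemma 3.2.**

*(a) There is a dense sequence in $\Delta$ for which every convex $D\subseteq\Delta$ contains at most $2n^{n+1}$ unanchored terms.*

*(b) There is a dense sequence in $\Delta$ for which, for every $t\ge1$, every intersection $D$ of $\Delta$ with at most $t-1$ closed half-spaces contains at most $2n^2t$ unanchored terms.*

*Proof.* (a) Let $X_k=\{x\in\Delta:n^kx\in\mathbb Z^n\}$ for $k\ge0$, and let $X_k=\emptyset$ for $k<0$. Call $X_k\setminus X_{k-1}$ *level $k$*. List the levels in turn, each in lexicographic order. For $r\le n$, the point
$$y_0=y_1+\frac1n\sum_{i=2}^r(y_i-y_1)\tag{2}$$
is a convex combination of $y_1,\dots,y_r$ with strictly positive weights.

Sort level $k$ into classes by the residue of $n^kx$ modulo $n$. The coordinate sum is fixed, so there are at most $n^{n-1}$ classes. Suppose $x\in D$ lies in the affine hull of the earlier points of $D$ in its own level and class. Choose an affine basis $y_1,\dots,y_r$ of that hull from those points. Their residues agree, so (2) belongs to $X_k$. It is lexicographically smaller than $x$, since every $y_i$ is. Hence it is listed before $x$, and $x$ is anchored.

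Each unanchored term therefore raises the dimension of the affine hull of the points of $D$ listed so far in its class. There are at most $n$ such terms per class, and at most $n^n$ per level.

Now let $A_k$ be the affine hull of $D\cap X_k$. If $A_k=A_{k-2}\ne\emptyset$, choose an affine basis of it from $D\cap X_{k-2}$. Then (2) belongs to $X_{k-1}$, so every point of $D$ in level $k$ is anchored. The chain $\emptyset=A_{-1}\subseteq A_0\subseteq\cdots$ has at most $n$ strict steps. Thus at most $2n$ levels contain unanchored terms.

(b) We list points in stages, keeping them in general position: any $n$ or fewer are affinely independent. Stage $0$ consists of $e_1,\dots,e_n$. Fix a countable base of nonempty open sets for $\operatorname{int}\Delta$.

At stage $k\ge1$, consider the $k$th basic set and the interiors of all simplices spanned by $n$ previously listed points. Inside each of these finitely many open sets choose a ball, so that no hyperplane meets $n$ of the balls. Centers in general position and small radii achieve this. In each ball choose a *block* of $n+1$ points, namely the vertices of a full-dimensional simplex and a point in its interior, preserving general position. List the blocks one after another. The resulting sequence is dense.

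We may assume that $D$ contains at least $n$ terms. Let $k$ be the first stage by whose end it does. Then $D$ contains a whole block of stage $k+1$. Every term in $D$ that follows the first whole block in $D$ is anchored. The unanchored terms therefore lie among the following:

- the terms in $D$ from stage $0$ or from stages before $k$, of which there are at most $n$;
- the $n+1$ terms of the first whole block in $D$;
- the terms in $D$ from blocks of stages $k$ and $k+1$ that lie only partly in $D$.

The ball around a block of the last kind meets one of the bounding hyperplanes, of which there are at most $t-1$. So each stage has at most $(n-1)(t-1)$ such blocks, each with at most $n$ points in $D$. The total is at most
$$2n+1+2n(n-1)(t-1)\le2n^2t.\qquad∎$$

The next lemma handles the exceptional terms without knowing where they are. An empty maximum is zero.

**Lemma 3.3.** *Given $M_j\ge1$ and $w_1>0$, define*
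$$w_j=\frac{w_{j-1}}{M_j\,4^{j^2+2j}}\qquad(j\ge2).$$
*Let $z$ be a bounded sequence and $B$ a finite set of indices. Suppose that $z_j\ge-M_j\max_{i<j}|z_i|$ for all $j\notin B$, and that*
$$\sum_jw_j2^{-jm}z_j=0\qquad(m=0,\dots,2|B|).$$
*Then $z=0$.*

*Proof.* Put $s_j=2^{-j}$, so that $2^{-i-1}\le|s_i-s_j|\le1$ for $j\ne i$. Define
$$\rho_j=w_j\prod_{b\in B\setminus\{j\}}(s_j-s_b)^2>0,\qquad S=\sum_{j\notin B}\rho_j|z_j|<\infty.$$
For $i<j$ we have
$$\rho_j/\rho_i\le4^{j^2}w_j/w_{j-1}.\tag{3}$$
Indeed, $w_i\ge w_{j-1}$. Each $b>j$ contributes a smaller factor to $\rho_j$ than to $\rho_i$. Each $b\le j$ contributes a factor of at most $1$ to $\rho_j$ and at least $4^{-j}$ to $\rho_i$, where an omitted factor counts as $1$.

By hypothesis, $\sum_jw_jp(s_j)z_j=0$ for every polynomial $p$ of degree at most $2|B|$. Taking $P(s)=\prod_{b\in B}(s-s_b)^2$ gives $\sum_{j\notin B}\rho_jz_j=0$. With $z_j^-=\max\{-z_j,0\}$, this says
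$$S=2\sum_{j\notin B}\rho_jz_j^-.\tag{4}$$
For $i\in B$, taking $P(s)/(s-s_i)^2$ gives
$$\rho_iz_i=-\sum_{j\notin B}\frac{\rho_jz_j}{(s_j-s_i)^2}.$$
Consequently
$$\rho_i|z_i|\le4^{i+1}S,\tag{5}$$
and this also holds trivially for $i\notin B$.

For $j\notin B$ with $j\ge2$, the lower bound on $z_j$, together with (3) and (5), yields
$$\rho_jz_j^-\le M_j\max_{i<j}\frac{\rho_j}{\rho_i}\,\rho_i|z_i|\le M_j4^{j^2+j}\frac{w_j}{w_{j-1}}S=4^{-j}S.$$
If $1\notin B$, then $z_1^-=0$. Now (4) gives $S\le S/6$. So $S=0$, and (5) gives $z=0$. ∎

Call the utility difference between full information and an experiment that experiment's *loss*.

**Theorem 3.4.** *There is a sequence of experiments $\pi_1,\pi_2,\dots$, each with countably many signals and depending only on $n$ and $\mu$, with the following property. For every $t$, every $V$ with $t$ actions is identified by the losses of the first*
$$K(n,t)=8t\min\{n^{n+1},\,n^2t\}+2$$
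*experiments.*

*Proof.* Take either sequence $(x_j)$ from Lemma 3.2, its constants $M_j$ from (1), and the weights of Lemma 3.3 with $w_1=\frac12\min_\theta\mu(\theta)$. Then $\sum_jw_j\le\min_\theta\mu(\theta)$.

For $m\ge0$, let $F_m$ put mass $w_j2^{-jm}$ on each $x_j$, and additional mass
$$\mu(\theta)-\sum_jw_j2^{-jm}x_j(\theta)\ge0$$
on each $e_\theta$. This is a probability measure with mean $\mu$. Its loss is $-\sum_jw_j2^{-jm}\bar V(x_j)$.

Let $B$ be the set of $j$ such that $x_j$ is unanchored in some cell of $V$ that contains it. Suppose a continuous convex $U$ assigns the same losses as $V$ to $F_0,\dots,F_{2|B|}$. The function $f=\bar U-\bar V$ is bounded, and it is convex on every cell. By (1), the sequence $z_j=f(x_j)$ satisfies the hypotheses of Lemma 3.3. So $f$ vanishes on a dense set, and $U\equiv V$ by continuity.

Each cell is cut out of $\Delta$ by $t-1$ half-spaces. Hence $|B|\le2n^{n+1}t$ for sequence (a), and $|B|\le2n^2t^2$ for sequence (b). Interleave the two lists of experiments. The first $K(n,t)$ terms include $F_0,\dots,F_{2|B|}$ for whichever list has the smaller bound. ∎

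Cardinal data are needed only for the scale. Let $E_p$ be the experiment that gives no information with probability $p$ and full information otherwise.

**Corollary 3.5.** *Let $V$ have $t\ge2$ actions. For each $m$ there is a unique $p_m\in[0,1]$ with $\pi_m\sim E_{p_m}$. The first $K(n,t)$ of these indifferences, together with $E_0\succ E_1$, determine $V$ up to a positive factor and an affine function. Adding the one utility difference $I(V)$ identifies $V$.*

*Proof.* Every loss lies in $[0,I(V)]$, and the loss of $E_p$ is $pI(V)$. This gives $p_m$. If $U$ satisfies the rankings, then $I(U)>0$, and $\frac{I(V)}{I(U)}U$ has the same first $K(n,t)$ losses as $V$. Apply Theorem 3.4. ∎

Linear growth in $t$ is unavoidable, even with deterministic sequential questioning. We use Hurewicz's theorem (Hurewicz and Wallman, 1941, Theorem VI 7) in the following form: a continuous real function on a compact metric space of finite covering dimension $k\ge1$ has a level set of dimension at least $k-1$.

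**Proposition 3.6.** *For $t\ge2$ and every deterministic procedure, some $V$ with $t$ actions is not identified by the first $n(t-1)-1$ answers.*

*Proof.* Start from any function with $t$ actions. Hold $\ell_1$ fixed, and let $(\ell_2,\dots,\ell_t)$ range over a closed ball $X\subset\mathbb R^{n(t-1)}$. Take $X$ small enough that each $\ell_i$ remains the unique maximum on a fixed open set. Distinct points of $X$ then give inequivalent functions: an affine difference would vanish on the first of these open sets, hence everywhere, and all the $\ell_i$ would agree.

The answer to any question is continuous on $X$. By Hurewicz's theorem, at each step some answer lowers the dimension of the compact set of consistent points by at most one. After $n(t-1)-1$ such answers, this set has positive dimension. It therefore contains two points. ∎

Infinitely many signals are also unavoidable, already with two actions.

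**Proposition 3.7.** *Fix $N$ and a procedure, possibly randomized, that uses only experiments with finitely many signals. The probability that its first $N$ answers identify $V_\varepsilon(x)=\max\{0,1-x(1)/\varepsilon\}$ tends to zero as $\varepsilon\downarrow0$.*

*Proof.* Run the procedure for $N$ steps on the answers generated by the indicator function of $\{x(1)=0\}$. Let $\eta>0$ be the least positive value of $x(1)$ among the finitely many posteriors used. If $\varepsilon<\eta$, both $V_\varepsilon$ and $V_{\varepsilon/2}$ agree with the indicator at all those posteriors. These inequivalent functions then generate the same run. Finally, $\Pr(\eta\le\varepsilon)\to0$. ∎

## 4 Answering with a Tailored List

We now allow the collection to depend on $V$, as Whitmeyer (2024) does, and find its least size. The proof of his Lemma 3.2 uses one indifference per cell to check that a function is affine there. These checks can be added together. Let $b_i$ be the average of the set $\operatorname{ext}C_i$ of vertices of $C_i$, and define the test
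$$J_C(f)=\sum_{i=1}^t\Big(\frac1{|\operatorname{ext}C_i|}\sum_{x\in\operatorname{ext}C_i}f(x)-f(b_i)\Big).$$

**Lemma 4.1.** *A continuous convex $U$ has $J_C(U)=0$ if and only if it is affine on every cell of $C$.*

*Proof.* Each summand is nonnegative, and it vanishes if $U$ is affine on $C_i$. Conversely, suppose the $i$th summand vanishes. Let $h\le U$ be an affine function that supports $U$ at the interior point $b_i$. Then $U=h$ at every vertex of $C_i$. Convexity gives $U\le h$ on $C_i$, so $U=h$ there. ∎

Let $\mathcal L$ be the space of functions on $\Delta$ that are affine on each cell of $V$ and vanish at $e_1,\dots,e_n$. Put $d=\dim\mathcal L$. For $t\ge2$,
$$1\le d\le t-1.$$
The first inequality holds because $\bar V\in\mathcal L$. For the second, the pieces of any $f\in\mathcal L$ on adjacent cells $C_i,C_j$ differ by a multiple of $\ell_i-\ell_j$. The $t-1$ multipliers along a spanning tree of the adjacency graph determine $f$.

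**Theorem 4.2.** *Let $V$ have $t\ge2$ actions. It is identified by $d$ indifferences and one utility difference, all between experiments with finitely many signals. Every finite collection that identifies $V$ contains at least $d+1$ indifferences and utility differences in total, however many strict preferences it contains.*

*Proof.* Point evaluations span the dual of $\mathcal L$, and $I$ is nonzero on $\mathcal L$. Choose $y_1,\dots,y_{d-1}$ whose evaluations, together with $I$, form a basis of that dual. By Lemma 2.2, the conditions
$$J_C(U)=0,\qquad I(V)\bar U(y_i)-\bar V(y_i)I(U)=0\quad(1\le i<d)$$
are $d$ indifferences between experiments with finitely many signals. They hold for $V$, and they force $\bar U=\frac{I(U)}{I(V)}\bar V$. The utility difference $I(U)=I(V)$ completes the identification.

For the lower bound, we first check that $V+\varepsilon f$ is convex whenever $f\in\mathcal L$ and $\varepsilon$ is small. Let $f_i$ be the affine piece of $f$ on $C_i$, and let $x$ be a vertex of $C_j$. If $x\in C_i$, then $\ell_i+\varepsilon f_i$ and $\ell_j+\varepsilon f_j$ agree at $x$. Otherwise $\ell_i(x)<\ell_j(x)$, and the inequality survives a small perturbation. Hence $V+\varepsilon f=\max_i(\ell_i+\varepsilon f_i)$.

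Now suppose a collection satisfied by $V$ has at most $d$ equalities. Choose a two-action convex function $g$ that is not affine on $C_1$. The space $\mathcal L\oplus\mathbb R\bar g$ has dimension $d+1$, so the tests in those equalities all vanish on some nonzero $f+c\bar g$. Changing its sign if necessary, take $c\ge0$. For small $\varepsilon>0$, the function
$$U=V+\varepsilon(f+c\bar g)$$
is convex and has finitely many actions. It satisfies the equalities and the finitely many strict preferences, but $\bar U\ne\bar V$. ∎

The worst case $d+1=t$ occurs for every $n$. Take
$$V_{\kappa,\beta}(x)=\sum_{i=1}^{t-1}\beta_ih_{\kappa_i}(x),\qquad h_s(x)=\max\{x(1)-s,0\},\tag{6}$$
with $0<\kappa_1<\dots<\kappa_{t-1}<1$ and all $\beta_i>0$. This function has $t$ actions, and the $t-1$ functions $\bar h_{\kappa_i}$ are linearly independent members of $\mathcal L$.

## 5 Answering Sequentially

We return to an observer who does not know $V$, but now let the questions depend on earlier answers. We need a standard covering argument, which we prove in the form used.

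Fix weights $0<a_j\le2^{-j^2}$ for $j\ge1$, and independent uniform variables $\xi_{mj}$ on $[0,1]$. For a bounded sequence $z$, put
$$\|z\|=\sum_ja_j|z_j|,\qquad R_m(z)=\sum_ja_j\xi_{mj}z_j.$$
Call a set of bounded sequences *$k$-small* if it is a countable union of sets, each of which can be covered by $o(\varepsilon^{-k-1})$ sets of $\|\cdot\|$-diameter at most $\varepsilon$ as $\varepsilon\downarrow0$.

**Lemma 5.1.**

*(a) Fix a bounded sequence $z$ and a $k$-small set $Z$. Almost surely, no $z'\in Z\setminus\{z\}$ has $R_m(z')=R_m(z)$ for all $m=1,\dots,k+1$.*

*(b) The set $Z_k$ of sequences that take at most $k$ distinct nonzero values is $k$-small.*

*Proof.* (a) By taking countable unions, we may assume that $Z$ itself has the covering property, and that $a_i|z_i'-z_i|\ge1/H$ on $Z$ for fixed integers $i$ and $H$. Choose a representative in $Z$ from each covering set that meets $Z$. If some $z'$ matches $z$, its representative $z''$ satisfies $|R_m(z''-z)|\le\varepsilon$ for all $m\le k+1$. These variables are independent, and each has density at most $H$. The probability of a match is therefore at most $o(\varepsilon^{-k-1})(2H\varepsilon)^{k+1}$, which tends to zero.

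(b) Consider the members of $Z_k$ bounded by an integer $H$. Let $J=\lceil\sqrt{\log_2(1/\varepsilon)}\rceil$, so that $\sum_{j>J}a_j\le\varepsilon$. Describe each member by locating its $k$ values (padded arbitrarily if there are fewer) in a grid of mesh $\varepsilon$, and by recording which of them, or zero, occupies each of the first $J$ coordinates. There are at most
$$(k+1)^J(2H/\varepsilon+1)^k=\varepsilon^{-k-o(1)}$$
descriptions. Members with the same description are within $(2H+1)\varepsilon$ of each other. ∎

It follows that Proposition 3.6 is sharp up to an absolute constant.

**Proposition 5.2.** *There is a deterministic procedure, using experiments with countably many signals, that for every $t$ and every $V$ with $t$ actions stops within $(2n+1)t$ questions, with answers that identify $V$.*

*Proof.* Take a dense sequence $(x_j)$, weights $a_j=2^{-j^2}$, and the tests $Q_m(f)=\sum_ja_j\xi_{mj}\bar f(x_j)$. A function with at most $s$ actions is equivalent to some $\max\{0,\ell_2,\dots,\ell_s\}$. So the sequences $(\bar U(x_j)-\bar U'(x_j))_j$, for pairs of such functions, form a Lipschitz image of $\mathbb R^{2n(s-1)}$. This set is $2n(s-1)$-small. By Lemma 5.1(a) with $z=0$, we can fix $\xi$ so that, for every $s$, the first $2n(s-1)+1$ tests separate inequivalent functions with at most $s$ actions.

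In round $s=1,2,\dots$, extend the list of asked tests to the first $2n(s-1)+1$. If some $V'$ with at most $s$ actions fits their answers, ask $J_{C'}$ for its subdivision $C'$, and stop if the answer is zero. In that event, Lemma 4.1 shows that every convex function fitting the data has at most $s$ actions, and so is equivalent to $V'$. The procedure stops by round $t$, after at most $2n(t-1)+1+t$ questions. ∎

Randomization removes the dependence on $n$. In any one direction, the pieces of $V$ have only $t$ slopes. Their differences account for $t-1$ real unknowns. By Lemma 5.1, one further question also reveals where each slope occurs. A final question excludes all rivals.

**Theorem 5.3.** *For each $\delta\in(0,1)$ there is a randomized procedure, depending only on $n,\mu,\delta$ and using experiments with countably many signals, with the following property. For every $t\ge2$ and every $V$ with $t$ actions, it almost surely stops with answers that identify $V$. It asks at most $t+1$ questions with probability at least $1-\delta(t-1)$, and at most $t+1+\delta(t-1)$ in expectation.*

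*Proof.* *Sampling slopes.* Draw a uniform unit vector $v$ parallel to $\Delta$. Almost surely the $t$ directional derivatives $\partial_v\ell_i$ are distinct, so no wall of $V$ is parallel to $v$.

Fix a base of balls $O_0,O_1,\dots$ for $\operatorname{int}\Delta$. Cut the diameter of $O_j$ parallel to $v$ into $\lceil2^{j+1}/\delta\rceil$ equal segments, and choose one, $S_j$, uniformly. Let $\sigma_j(f)$ be the difference quotient of $f$ over $S_j$ in direction $v$. For $j\ge1$, the functional $\tau_j=\sigma_j-\sigma_0$ is a test. Its total variation is at most some nonrandom $T_j\ge1$.

Let $b$ be the number of $j\ge0$ for which $V$ is not affine on $S_j$. Since $V$ has at most $t-1$ kinks on any line,
$$\mathbb E b\le\sum_{j\ge0}(t-1)\delta2^{-j-1}=\delta(t-1).$$
For every other $j$, the number $\sigma_j(V)$ is one of the $t$ slopes. All $t$ slopes occur, because every cell contains some $O_j$. So the number $r$ of distinct nonzero values of $z=(\tau_j(V))_{j\ge1}$ satisfies
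$$t-1\le r\le t-1+b.$$

*Slopes determine the function.* Suppose $f$ is affine on each cell of a finite polyhedral subdivision with no wall parallel to $v$. We claim that
$$\tau_j(f)=0\text{ for all }j\quad\Longrightarrow\quad f\text{ is affine}.\tag{7}$$
Every cell contains some $S_j$, so every piece of $f$ has slope $\sigma_0(f)$ along $v$. The difference of two adjacent pieces vanishes on their wall and is constant in the transverse direction $v$. It is therefore zero, which proves (7).

Applying (7) to the common refinement of two subdivisions shows that $z$ determines $V$, up to equivalence, among functions with finitely many actions and no wall parallel to $v$.

*The procedure.* Put $a_j=2^{-j^2}/T_j$, and draw $\xi$ independently of the earlier choices. Each $Q_m=\sum_ja_j\xi_{mj}\tau_j$ is a countably supported test, and $Q_m(V)=R_m(z)$. Ask $Q_1,Q_2,\dots$. After $k+1$ answers, check whether some member of $Z_k$ matches them.

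Condition on $v$ and the segments. By Lemma 5.1, almost surely the first match occurs at $k=r$, and $z$ is the only match. Recover $V$ from $z$ as above, ask $J_C$ for its subdivision, and stop. This takes $r+2\le t+1+b$ questions. Both bounds on the number of questions follow from $\Pr(b\ge1)\le\mathbb Eb\le\delta(t-1)$.

*Identification.* The last answer is zero, so any continuous convex $U$ that fits the data has $\bar U\in\mathcal L$. Suppose the common kernel of $Q_1,\dots,Q_{m-1}$ in $\mathcal L$ contains some $f\ne0$. By (7), some $\tau_j(f)\ne0$, so conditionally on the earlier draws $Q_m(f)\ne0$ almost surely. The kernel thus loses a dimension at each step until it is trivial. Since $r+1>d$, the answers force $\bar U=\bar V$. ∎

No procedure can save another question, even if it need only succeed with positive probability.

**Proposition 5.4.** *For $t\ge2$ and every randomized procedure, there is a $V$ with $t$ actions that the first $t$ answers identify with probability zero.*

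*Proof.* Fix the seed. If the procedure stops early, let it continue with arbitrary questions. Consider the functions (6). For the questions $Q_1,\dots,Q_t$ asked of $V_{\kappa,\beta}$, put $\varphi_j(s)=Q_j(h_s)$, and let $M$ be the $t\times(t-1)$ matrix $(\varphi_j(\kappa_i))$. The vector of answers is $M\beta$.

*A necessary condition.* Suppose all $\beta_i>0$ and the answers identify $V_{\kappa,\beta}$. Then $M$ has rank $t-1$, since otherwise $\beta$ could be perturbed. So there is a nonzero $\lambda$, unique up to scale, such that $\psi=\sum_j\lambda_j\varphi_j$ vanishes at every $\kappa_i$.

The function $\psi$ has one strict sign on the rest of $(0,1)$. If not, some positive combination $g$ of one or two functions $h_s$, with $s\notin\{\kappa_i\}$, has $\sum_j\lambda_jQ_j(g)=0$. Then $(Q_j(g))_j=M\gamma$ for some $\gamma$. For small $\varepsilon>0$, the convex function $V_{\kappa,\beta-\varepsilon\gamma}+\varepsilon g$ is inequivalent to $V_{\kappa,\beta}$ and gives the same answers, a contradiction.

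Let $l$ be the last index with $\lambda_l\ne0$. By the uniqueness of $\lambda$, we obtain:

> $(\ast_l)$ The first $l-1$ rows of $M$ are linearly independent, and some linear combination of $\varphi_1,\dots,\varphi_l$ is zero at each $\kappa_i$ and positive elsewhere on $(0,1)$.

*Few $\kappa$ satisfy it.* The first $l-1$ answers determine $\Phi=(\varphi_1,\dots,\varphi_l)$. Under $(\ast_l)$, the convex cone generated by $\Phi((0,1))$ is full-dimensional in $\mathbb R^l$. The combination in $(\ast_l)$ defines a supporting hyperplane that meets this cone in a face of dimension $l-1$. There are at most countably many such faces, since their relative interiors are disjoint open subsets of the cone's boundary. Each such hyperplane determines $\kappa$ as a zero set. Hence, given the first $l-1$ answers, at most countably many $\kappa$ satisfy $(\ast_l)$.

*Averaging.* Draw $\kappa$ uniformly. Independently, draw $\beta$ from the standard Gaussian on $\mathbb R^{t-1}$, allowing negative coordinates for now. Given $\kappa$ and any initial string of answers, $\beta$ is, by induction, a nondegenerate Gaussian on the affine subspace that those answers define. A new row that is independent of the earlier rows therefore yields an answer with a conditional density.

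So, on the event that the first $l-1$ rows are independent, the joint law of $\kappa$ and the first $l-1$ answers is absolutely continuous. By the preceding step and Fubini's theorem, $(\ast_l)$ has probability zero.

This holds for each $l\le t$ and each seed. Applying Fubini's theorem again, for almost every $(\kappa,\beta)$ the set of seeds satisfying some $(\ast_l)$ is null. Choose such a pair with all $\beta_i>0$. ∎

## 6 Doing Without the Prior

If the observer does not know $\mu$, experiments must be described by their signal probabilities $\pi(s\mid\theta)$. The DM's expected payoff is
$$W(\pi)=\sum_s\sup_{a\in A}\sum_\theta\pi(s\mid\theta)\mu(\theta)u(a,\theta).$$
It depends on $\mu$ and $u$ only through their product, so the two cannot be separated. Nothing else is lost.

**Corollary 6.1.** *Suppose the DM has an unknown full-support prior and a value function with $t\ge2$ actions. Use the experiments of Theorem 3.4, Proposition 5.2 or Theorem 5.3 built for the uniform prior. With the same guarantees, the answers determine the vectors $(\mu(\theta)u(a,\theta))_\theta$ of her undominated actions, up to relabeling and a common translation. They therefore determine the value of information of every experiment.*

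*Proof.* An agent with prior $\mu$ and utility $u$ gives the same answers as one with the uniform prior and utility $n\mu(\theta)u(a,\theta)$. Rescaling each state's payoffs by a positive number preserves the number of actions. Apply the stated results to the rescaled agent and her rescaled rivals. ∎

In particular, the fixed list can be chosen to depend on $n$ alone. With $w_1=1/(2n)$, the experiment $F_m$ sends signal $j$ in state $\theta$ with probability $nw_j2^{-jm}x_j(\theta)$, and otherwise announces the state.

## 7 Related Work

The closest paper is Whitmeyer (2024). We take from it the model, the notion of identification, the cell-by-cell check behind Lemma 4.1, and the point that the prior is dispensable. Its construction uses an indifference for each cell, and strict preferences and utility differences for adjacent pairs of cells. Theorem 4.2 replaces these with a collection of minimum size, and Theorem 3.4 removes their dependence on the problem. The link between decision problems and subdivisions goes back to Green and Osband (1991). Quah and Tang (2026) study revealed convex preferences, including preferences over information structures.

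Value functions are support functions of payoff sets (see De Lara and Gossner, 2020), so our questions are measurements of convex bodies. The space $\mathcal L$ and the perturbation in Theorem 4.2 are familiar from the theory of Minkowski summands (McMullen, 1973). Cole and Yap (1987) and Dobkin, Edelsbrunner and Yap (1986) recover polytopes by sequential probes. Gravin, Lasserre, Pasechnik and Robins (2012) recover a body known to be a polytope from volume moments. Kousholt (2016) determines a polytope among all convex bodies from finitely many surface tensors. In general dimension, those moments and tensors are not linear in the support function, as values of experiments must be.

For two states, a fixed list follows from classical moment theory, with a better constant than ours. There $V''$ is a positive measure with $t-1$ atoms, and $2t-1$ moments determine it (Karlin and Studden, 1966). The squared polynomial in Lemma 3.3 comes from that theory and from nonnegative sparse recovery (Donoho and Tanner, 2005). Our additions are the weights that let inequality (1) replace nonnegativity, and the anchored sequences. The latter are akin to point sets without large empty convex polygons (Horton, 1983). The residue count in Lemma 3.2 is a variant of the usual parity argument for lattice points.

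Lemma 5.1(a) is a version of the random embedding arguments of Sauer, Yorke and Casdagli (1991), Wu and Verdú (2010), and Alberti et al. (2018). Krieg, Novak and Ullrich (2024) use randomly placed, locally constant measurements to approximate a vector with far fewer measurements than its dimension. The random segments in Theorem 5.3 play a similar role. Their measurements may be arbitrary continuous functions, whereas ours are linear in $V$ and identify it exactly.
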